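\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}

\title{The Price of Not Chunking Intermediate Values in Linear Coded MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The optimal coded MapReduce scheme with $K$ servers and computation load $r$ stores a subfile on each set of $r$ servers and cuts every intermediate value (IVA) into $r$ chunks. Agrawal and Krishnan showed that whole IVAs can be shuffled instead, at $\frac{2r}{r+1}$ times the optimal communication load. We ask how much of this loss is forced. We keep the same map phase, with $2\le r<K$ and one reduce function per server. For linear schemes in which each IVA is decoded from the transmissions of a single server, we show that the right factor is $\frac{r^3+r}{r^3+1}$, which is at most $\frac{10}{9}$. This factor is a lower bound for every $K$. For each fixed $r$, a scheme using only XORs attains it for infinitely many $K$ and approaches it as $K\to\infty$. Linear schemes that decode jointly from several servers can improve the factor by less than $r^{-5}$, and we show that they do improve it when $r\ge3$ and $K$ is large. The lower bounds extend to all binary computing matrices. They follow from a sharp rank inequality for matroids on the edges of a uniform hypergraph.
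\end{abstract}

\section{Introduction}

In MapReduce \cite{DG}, a file is divided into subfiles which are spread over $K$ servers. The servers map their subfiles to intermediate values (IVAs), exchange these in a shuffle phase, and reduce them to the outputs. Li et al.\ \cite{LMYA} showed that if each subfile is mapped at $r$ servers, coding lowers the communication load of the shuffle to
\[
L^*=\frac1r\left(1-\frac rK\right),
\]
and that this is optimal. Their scheme stores a subfile on every set of $r$ servers and cuts every IVA into $r$ chunks.

Agrawal and Krishnan \cite{AK} (see also \cite{ASKVK}) pointed out that chunking has costs in indexing, coordination and memory access. They described the map phase by a binary computing matrix, and served each identity submatrix with one coded and one uncoded transmission of whole IVAs. On the map phase of \cite{LMYA}, this gives the load $\frac{2r}{r+1}L^*$. A similar pair of transmissions gives the factor two for embedded index coding in \cite{PW}. That work also introduced \textit{task-based} schemes, in which each requested value is decoded from a single sender. These were studied further in \cite{Haviv}. The schemes of \cite{LMYA} and \cite{AK} are both task-based.

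Coarser splitting of IVAs was used in \cite{EKF} to save computation. The same $r$-fold splitting occurs in device-to-device coded caching \cite{JCM}. There, the number of packets has been reduced at the optimal rate by changing the placement \cite{WCYT,ZCJ1,ZCJ2}, and \cite{WCYT} gives lower bounds on this number for array-based schemes at a few memory sizes. Other map phases need far fewer subfiles and have load $\frac r{r-1}L^*$ \cite{KR,WCJ}. These results do not determine the least load at which whole IVAs can be shuffled on the map phase of \cite{LMYA}. To our knowledge, this question has not been studied beyond the upper bound of \cite{AK}.

We now outline our results, for that map phase with $r\ge2$ and one reduce function per server. Section \ref{model} defines linear schemes on whole IVAs. In Section \ref{scheme}, we code the uncoded transmissions of \cite{AK} with one another, across different identity submatrices. For fixed $r$, this gives a task-based scheme whose load is
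\[
\frac{r^3+r}{r^3+1}\,L^*
\]
for infinitely many $K$, and within a factor $1+O(1/K)$ of this for all $K$. Section \ref{rank} proves a rank inequality for polymatroids on hypergraphs. In Section \ref{optimal}, we deduce that no task-based linear scheme on whole IVAs has a smaller load, for any $K$. Section \ref{joint} drops the task-based condition. We show that the factor then decreases by less than $r^{-5}$, and that it does decrease when $r\ge3$ and $K$ is large. Thus, with many servers, linear shuffling without chunking costs a factor $1+r^{-2}-r^{-3}+O(r^{-5})$. Both lower bounds are proved in a form that covers every computing matrix and any number of functions per server.

\textit{Notations and Terminologies:} We write $[n]=\{1,\dots,n\}$, and $\binom Ut$ for the family of $t$-subsets of $U$. Braces around singletons are dropped. For a real vector $p$ indexed by $E$ and for $F\subseteq E$, we put $p(F)=\sum_{e\in F}p_e$. Bitwise XOR is denoted by $\oplus$.

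\section{System Model}
\label{model}
We use the model of \cite{LMYA,AK}, with servers $[K]$, $N$ subfiles and $Q=\beta K$ output functions, where $\beta$ is a positive integer. Each function is reduced at one server, and each server reduces $\beta$ functions. Function $q$ needs a $T$-bit IVA $v_{q,f}$ from every subfile $f$. Throughout, $2\le r<K$.

\subsection{Map Phase}
A $(K,N,r)$-\textit{binary computing matrix} \cite{AK} is a $K\times N$ binary matrix $C$ with exactly $r$ zeros in each column. If $C(k,f)=0$, then server $k$ stores $f$ and computes $v_{q,f}$ for all $q$. An IVA $v_{q,f}$ is \textit{missing} if the server that reduces $q$ does not store $f$. That server is its \textit{requester}.

\subsection{Shuffle Phase}
We regard the IVAs as vectors over a field $\F$, for instance $\F_2$ or $\F_{2^T}$. In an \textit{unchunked linear scheme}, each transmission is an $\F$-linear combination, with fixed coefficients, of whole IVAs computed by its sender. It is heard by all servers. A scheme with $\ell$ transmissions has communication load $L=\ell/(QN)$. Our constructions use only XORs, and our lower bounds hold for every $\F$.

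\subsection{Reduce Phase}
Whatever the values of the IVAs, each requester must recover its missing IVAs from the transmissions and the IVAs it has computed. Following \cite{PW}, a scheme is \textit{task-based} if each missing IVA can be recovered in this way using the transmissions of just one server. That server may depend on the IVA.

\section{Binary Matrices and Unchunked Shuffling}

\begin{definition}[Group]
The group of a missing IVA is the $(r+1)$-set consisting of its requester and the $r$ servers that compute it. For $B\in\binom{[K]}{r+1}$, let $m_B$ be the number of missing IVAs with group $B$.
\end{definition}

There are $\beta N(K-r)$ missing IVAs, so
\begin{equation}
\label{Lstar}
L^*=\frac1{QN}\sum_B\frac{m_B}r .
\end{equation}

\begin{definition}[Complete Matrix]
The complete matrix $C_{K,r}$ has one column for each $A\in\binom{[K]}r$, with zeros in the rows of $A$.
\end{definition}

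This is the map phase of \cite{LMYA}. Here $m_B=\beta(r+1)$ for all $B$, and the groups are the row sets of the identity submatrices in \cite[Corollary 1]{AK}. We write
\[
\beta=ar+b,\qquad 0\le b<r .
\]

\begin{example}
\label{ex}
Take $C_{4,2}$ with $\beta=1$, and let $v_{k,A}$ be the IVA that server $k$ needs from the subfile stored at $A$. Servers $1$, $2$ and $3$ respectively send
\[
v_{2,14}\oplus v_{4,12},\quad v_{3,24}\oplus v_{4,23},\quad v_{1,34}\oplus v_{4,13}.
\]
In the groups $124$, $234$ and $134$, this leaves $v_{1,24}$, $v_{2,34}$ and $v_{3,14}$, which \cite{AK} sends uncoded. Instead, let server $4$ send
\[
v_{1,24}\oplus v_{2,34},\qquad v_{2,34}\oplus v_{3,14}.
\]
Server $2$ decodes from the first, server $3$ from the second, and server $1$ from their sum. With two more transmissions for the group $123$, the total is $7$ instead of $8$.
\end{example}

The first step of the example works in general.

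\begin{lemma}
\label{first}
Let $B$ be a group of $C_{K,r}$, and let $D(B)$ be any $b$-subset of $B$. There are $\beta+a$ XOR transmissions that deliver all IVAs with group $B$, except one for each server in $D(B)$. Each delivered IVA is decoded from one transmission.
\end{lemma}
\begin{IEEEproof}
Each server in $D(B)$ transmits $a+1$ times, and each other server in $B$ transmits $a$ times. The total is $a(r+1)+b=\beta+a$. Each transmission is the XOR of $r$ new IVAs with group $B$, one for each member other than the sender. Each of these members knows all terms except its own. Hence a server obtains $\beta-1$ IVAs if it is in $D(B)$, and $\beta$ otherwise.
\end{IEEEproof}

We call the $b$ undelivered IVAs the \textit{leftovers} of $B$. We are free to choose their requesters $D(B)$.

\subsection{A coded shuffling scheme for the leftovers}
\label{scheme}
Let $E$ be a family of $t$-subsets of a finite set. For a $(t-1)$-subset $R$, let $y_R\in\F_2^E$ be the indicator of the members of $E$ that contain $R$. For every $(t-2)$-subset $R_0$,
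\begin{equation}
\label{dd}
\sum_{R\supset R_0}y_R=0,
\end{equation}
since each member of $E$ contains zero or two such sets $R$. This is the coboundary identity of simplicial complexes. Identities of this kind were used in \cite{YMA} to omit redundant transmissions in coded caching. For $T$-bit strings $(w_e)_{e\in E}$, we write $y\cdot w=\bigoplus_{e:\,y(e)=1}w_e$.

The next lemma describes one round of transmissions. For $r=2$, it is the cyclic code of index coding (see \cite{NTZ}) used in Example \ref{ex}.

\begin{lemma}
\label{round}
Suppose that $b\ge1$ divides $r(r-1)$, and put $n=1+r(r-1)/b$. In $C_{K,r}$, let $U$ be a set of $n$ servers and let $j\notin U$ be another server. One can choose $D(A\cup j)\subset A$, for $A\in\binom Ur$, so that server $j$ delivers all leftovers of these $\binom nr$ groups in $\binom{n-1}{r-1}$ XOR transmissions.
\end{lemma}
\begin{IEEEproof}
Take $E=\binom Ur$, and let $w_A$ be the XOR of the leftovers of $A\cup j$. Server $j$ knows every $w_A$. It fixes $x_0\in U$ and sends $y_R\cdot w$ for all $R\in\binom{U\setminus x_0}{r-1}$. By \eqref{dd} with $R_0=R\setminus x_0$, these also determine $y_R\cdot w$ when $x_0\in R$.

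A server $k\in U$ uses the sums $y_R\cdot w$ with $k\in R$. They involve only groups containing $k$, so $k$ can cancel all leftovers other than its own. It therefore decodes provided that the vectors
\[
c_{k,A}=\big(y_R(A)\big)_{R\ni k},\qquad\text{for $A$ with }k\in D(A\cup j),
\]
are linearly independent.

To arrange this, define two matroids on the pairs $(k,A)$ with $k\in A\in E$. In the first, a set of pairs is independent if, for each $k$, its vectors $c_{k,A}$ are independent. In the second, a set is independent if it uses each $A$ at most $b$ times.

The constant vector with entries $\frac br=\frac{r-1}{n-1}$ clearly lies in the independence polytope of the second matroid. For the first, fix $k$ and $x\in U\setminus k$. The vectors $c_{k,A}$ with $x\in A$ are independent, because among them only $c_{k,A}$ is nonzero at $R=A\setminus x$. Averaging these independent sets over $x$ gives each pair $(k,A)$ the weight $\frac{r-1}{n-1}$. Thus the constant vector lies in both polytopes.

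By Edmonds' theorem \cite{Edmonds}, the intersection of two matroid independence polytopes is the convex hull of the common independent sets. Our vector has sum $b\binom nr$, so some common independent set has at least this size. It then has exactly $b$ pairs for each $A$, and these define $D(A\cup j)$.
\end{IEEEproof}

To divide the groups into rounds, we use the existence of hypergraph designs.

\begin{lemma}
\label{design}
Fix a nonempty finite family $E$ of $t$-sets. For all large $K$ in some infinite arithmetic progression, $\binom{[K]}t$ can be partitioned into isomorphic copies of $E$. For every $K$, disjoint copies cover all but a fraction $O(1/K)$ of $\binom{[K]}t$.
\end{lemma}
\begin{IEEEproof}
For $0\le i<t$, let $d_i$ be the greatest common divisor, over all $i$-sets, of the number of members of $E$ containing that set. Glock, K\"uhn, Lo and Osthus \cite{GKLO} proved that the partition exists for every sufficiently large $K$ such that $d_i$ divides $\binom{K-i}{t-i}$ for all $0\le i<t$. These conditions hold whenever $t!\prod_id_i$ divides $K-t+1$. For general $K$, use the largest such $K'\le K$, for which $K-K'=O(1)$.
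\end{IEEEproof}

We can now give the load of the full scheme. Put
\[
\alpha(r,\beta)=1+\frac{b(r-b)}{\beta(r+1)(r^2-r+b)},
\]
so that $\alpha(r,1)=\frac{r^3+r}{r^3+1}$.

\begin{theorem}
\label{ach}
Fix $r$ and $\beta$ such that $b=0$ or $b$ divides $r(r-1)$. The matrix $C_{K,r}$ has a task-based unchunked XOR scheme with $L\le(\alpha(r,\beta)+O(1/K))L^*$. For all large $K$ in some infinite arithmetic progression, it has one with $L=\alpha(r,\beta)L^*$.
\end{theorem}
\begin{IEEEproof}
If $b=0$, Lemma \ref{first} suffices. Otherwise, apply Lemma \ref{design} to the family $\{A\cup j:A\in\binom Ur\}$, and serve each copy by Lemmas \ref{first} and \ref{round}. Since $\binom{n-1}{r-1}/\binom nr=r/n$, the number of transmissions per group is
\[
\beta+a+\frac{rb}{r^2-r+b}=\frac{\beta(r+1)}r+\frac{b(r-b)}{r(r^2-r+b)} .
\]
When all groups are covered, \eqref{Lstar} gives $L=\alpha(r,\beta)L^*$. In any uncovered group, use Lemma \ref{first} and send the leftovers uncoded.
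\end{IEEEproof}

The condition on $b$ holds when $\beta=1$, and for all $\beta$ when $r\le4$.

\begin{remark}
Theorem \ref{ach} needs $K$ to be large compared with $r$. For $\beta=1$, a weaker explicit scheme works for every $K\ge r+2$. List the $S=\binom K{r+1}$ groups so that consecutive groups differ by exchanging one server \cite{Knuth}. Cut the list into runs of length $m=\lfloor\frac{r+1}2\rfloor$, the last possibly shorter. The groups of a run share at least $r+2-m\ge m+1$ servers. Choose distinct shared servers as the requesters of the leftovers, and let one more shared server send the XOR of these leftovers. This uses $S+\lceil S/m\rceil$ transmissions, so $L\le\frac{r+3}{r+1}L^*$.
\end{remark}

\subsection{A rank inequality for hypergraphs}
\label{rank}
Let $E$ be a finite family of \emph{distinct} $t$-sets, with $t\ge2$. Let $E_x$ consist of the members containing the point $x$. An \textit{integer polymatroid} on $E$ is a monotone submodular function $\rho:2^E\to\mathbb Z$ with $\rho(\emptyset)=0$. A matroid is identified with its rank function. The base polytope $\cP(\rho)$ consists of the vectors $p\ge0$ with $p(F)\le\rho(F)$ for all $F$ and $p(E)=\rho(E)$. We use the following standard facts \cite{Edmonds,Fujishige}.
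\begin{enumerate}
\item[(a)] The maximum of $p(F)$ over $\cP(\rho)$ is $\rho(F)$. The face where it is attained is the base polytope of the direct sum of the restriction $\rho|F$ and the contraction $\rho/F$.
\item[(b)] For each $p\in\cP(\rho)$, this face contains a point $p'$ with $p'\ge p$ on $F$ and $p'\le p$ outside $F$.
\item[(c)] For each $p\in\cP(\rho)$, the set $(\cP(\rho)-\lfloor p\rfloor)\cap[0,1]^E$ is the base polytope of a matroid on $E$.
\end{enumerate}

Define
\[
\mu_x(\rho)=\rho(E)-\rho(E\setminus E_x),\quad
\Delta(\rho)=t\rho(E)-\sum_x\mu_x(\rho).
\]
By (a), $\mu_x(\rho)$ is the minimum of $p(E_x)$ over $\cP(\rho)$. Hence, for any $p\in\cP(\rho)$,
\begin{equation}
\label{width}
\Delta(\rho)=\sum_x\Big(p(E_x)-\min_{p'\in\cP(\rho)}p'(E_x)\Big).
\end{equation}
So $\Delta$ is unchanged by translating the base polytope, does not increase on passing to a base polytope contained in it, and is additive over direct sums. Also $\Delta\ge0$, which is a form of Shearer's inequality \cite{MT}. We strengthen this using the function
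\[
\psi_t(z)=\frac{tz(1-z)}{t-z}=tz-\frac{t(t-1)z}{t-z},\qquad 0\le z\le1 .
\]
It is strictly concave, vanishes at $0$ and $1$, and has $\psi_t'(0)=1$.

\begin{theorem}
\label{ineq}
Let $\rho$ be an integer polymatroid on a finite family $E$ of distinct $t$-sets, $t\ge2$. For every $p\in\cP(\rho)$,
\[
\Delta(\rho)\ge\sum_{e\in E}\psi_t\big(p_e-\lfloor p_e\rfloor\big).
\]
\end{theorem}
\begin{IEEEproof}
Write $\psi=\psi_t$. For a matroid $\rho$, let $\Psi(\rho)$ be the maximum of $\sum_e\psi(p_e)$ over $\cP(\rho)$. By (c) and \eqref{width}, it suffices to prove $\Delta\ge\Psi$ for matroids.

Suppose that this fails. Among the finitely many matroids on subfamilies of $E$ with $\Psi>0$, let $\theta\in[0,1)$ be the least value of $\Delta/\Psi$. Then $\Delta\ge\theta\Psi$ for all matroids on subfamilies of $E$. Choose $\rho$ attaining $\theta$ on a smallest ground set, which we again call $E$. Let $p$ attain $\Psi(\rho)$.

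\textit{Step 1: $p(F)<\rho(F)$ whenever $\emptyset\ne F\ne E$.} Otherwise (a) gives $\Psi(\rho|F)+\Psi(\rho/F)\ge\Psi(\rho)>0$, and
\begin{align*}
\theta\Psi(\rho)=\Delta(\rho)&\ge\Delta(\rho|F)+\Delta(\rho/F)\\
&\ge\theta\Psi(\rho|F)+\theta\Psi(\rho/F)\ge\theta\Psi(\rho).
\end{align*}
Equality holds throughout. So one of the two smaller matroids attains $\theta$, contrary to our choice.

\textit{Step 2: $p$ is constant.} We use the exchange argument for lexicographically optimal bases \cite{Fujishige}. Let $F$ be the set of coordinates where $p$ is smallest, and suppose that $F\ne E$. By Step 1 and (b), we can move from $p$ within $\cP(\rho)$ by transferring positive mass from coordinates outside $F$ to coordinates in $F$. Since $\psi'$ is strictly decreasing, a small such move increases $\sum_e\psi(p_e)$, a contradiction. Thus $p_e=z$ for all $e$, and $0<z<1$ because $\Psi(\rho)>0$. As $z|E|$ is an integer, $|E|\ge2$.

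\textit{Step 3: choice of a point $x$.} Put
\[
\delta_x^+=\rho(E_x)-z|E_x|,\qquad\delta_x^-=z|E_x|-\mu_x(\rho).
\]
Both vanish if $E_x$ is $\emptyset$ or $E$. For every other $x$, Step 1 gives $\delta_x^+>0$. There is at least one such $x$, because the members of $E$ are distinct. Since $\rho(E_x)\le|E_x|$, we have $\sum_x\delta_x^+\le t|E|(1-z)$. Therefore
\[
\sum_x\delta_x^-=\Delta(\rho)=\theta|E|\psi(z)\ge\frac{\theta z}{t-z}\sum_x\delta_x^+ .
\]
It follows that some $x$ satisfies
\begin{equation}
\label{good}
\delta_x^+>0,\qquad\delta_x^-\ge\frac{\theta z}{t-z}\,\delta_x^+ .
\end{equation}

\textit{Step 4: passing to a face.} Let $\rho'$ be the direct sum of $\rho|E_x$ and $\rho/E_x$. By (a), $\mu_{x'}(\rho')\ge\mu_{x'}(\rho)$ for every point $x'$, while $\mu_x(\rho')=\rho(E_x)=\mu_x(\rho)+\delta_x^++\delta_x^-$. Hence
\begin{equation}
\label{gain}
\Delta(\rho)\ge\Delta(\rho')+\delta_x^++\delta_x^- .
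\end{equation}
Take $p'\in\cP(\rho')$ from (b). It is obtained from $p$ by raising the coordinates in $E_x$ by a total of $\delta_x^+$, and lowering the others by the same total. By concavity, $\psi$ lies above its chords on $[z,1]$ and $[0,z]$. So $\psi$ loses at most $\psi(z)/(1-z)$ per unit raised, and at most $\psi(z)/z$ per unit lowered. These two rates sum to $t/(t-z)$, which gives
\begin{equation}
\label{loss}
\Psi(\rho')\ge\Psi(\rho)-\frac t{t-z}\,\delta_x^+ .
\end{equation}
Combining \eqref{good}, \eqref{gain} and \eqref{loss} with $\Delta(\rho')\ge\theta\Psi(\rho')$,
\begin{align*}
\Delta(\rho)&\ge\theta\Psi(\rho)+\Big(1+\frac{\theta z}{t-z}-\frac{\theta t}{t-z}\Big)\delta_x^+\\
&=\Delta(\rho)+(1-\theta)\delta_x^+>\Delta(\rho).
\end{align*}
This contradiction proves the theorem.
\end{IEEEproof}

\begin{example}
Let $n>t$ and $E=\binom{[n]}t$. The column matroid of the matrix with rows $y_R$ is the simplicial matroid \cite{CR}. It has rank $\binom{n-1}{t-1}$ and $\mu_x=\binom{n-2}{t-2}$. By symmetry, its base polytope contains the constant vector $t/n$, and there Theorem \ref{ineq} holds with equality. For $t=r$, this is the matroid behind Lemma \ref{round}.
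\end{example}

We need the theorem for $t=r$ and $t=r+1$. For $\epsilon\in\{0,1\}$ and $z\ge0$, let
\[
H_\epsilon(z)=rz-\psi_{r+\epsilon}\big(z-\lfloor z\rfloor\big).
\]
This function is continuous, and it is strictly increasing because $\psi_{r+\epsilon}'\le1<r$. Let $\gamma_\epsilon$ be its inverse. Then $\gamma_\epsilon(m+r)=\gamma_\epsilon(m)+1$.

\begin{lemma}
\label{scale}
Let $\epsilon\in\{0,1\}$, let $\rho$ be an integer polymatroid on a finite family $E$ of distinct $(r+\epsilon)$-sets, and let $m_e>0$ for $e\in E$. Suppose that
\begin{equation}
\label{hyp}
m(F)+\epsilon\rho(F)\le\sum_x\mu_x(\rho|F)\quad\text{for all }F\subseteq E.
\end{equation}
Then $\rho(E)\ge\sum_e\gamma_\epsilon(m_e)$.
\end{lemma}
\begin{IEEEproof}
Assume $E\ne\emptyset$ and put $u_e=\gamma_\epsilon(m_e)>0$. Let a nonempty $F$ minimize $\lambda=\rho(F)/u(F)$. It suffices to show that $\lambda\ge1$. By the choice of $F$, the vector $(\lambda u_e)_{e\in F}$ lies in $\cP(\rho|F)$. By \eqref{hyp} and Theorem \ref{ineq},
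\[
m(F)\le r\rho(F)-\Delta(\rho|F)\le\sum_{e\in F}H_\epsilon(\lambda u_e).
\]
If $\lambda<1$, the last sum is less than $\sum_{e\in F}H_\epsilon(u_e)=m(F)$, which is impossible.
\end{IEEEproof}

\subsection{Optimality of the scheme in Theorem \ref{ach} among task-based schemes}
\label{optimal}
Consider any unchunked linear scheme, and set the IVAs that are not missing to zero. A transmission is then a coefficient vector indexed by the missing IVAs. Let $X_j$ be the span of the transmissions of server $j$. Its vectors are supported on IVAs that $j$ computes.

Suppose that server $k$ recovers an IVA $i$ from transmissions spanning a space $X$. Then $X$ contains a \textit{decoding vector} for $i$, that is, a vector which equals $1$ at $i$ and is otherwise supported on IVAs that $k$ computes. Indeed, if there were none, some assignment of values would be nonzero at $i$ while making these transmissions and all IVAs computed by $k$ zero. A decoding vector vanishes on the other IVAs requested by $k$, and on all IVAs whose group does not contain $k$.

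\begin{theorem}
\label{taskconv}
For any $(K,N,r)$-binary computing matrix and any $\beta$, every task-based unchunked linear scheme satisfies
\[
L\ge L^*+\frac1{QN}\sum_B\frac{b_B(r-b_B)}{r(r^2-r+b_B)},
\]
where $b_B=m_B\bmod r$.
\end{theorem}
\begin{IEEEproof}
Assign each missing IVA to a server $j$ such that $X_j$ contains a decoding vector for it. This server computes the IVA, so it lies in the group and is not the requester. Let $m_{j,B}$ count the IVAs with group $B$ that are assigned to $j$.

Fix $j$, and let $E=\{B\setminus j:m_{j,B}>0\}$. This is a family of distinct $r$-sets. For $F\subseteq E$, project $X_j$ onto the IVAs whose group is $A\cup j$ for some $A\in F$, and let $\rho(F)$ be the dimension of this projection. Then $\rho$ is an integer polymatroid.

For $k\ne j$, the number $\mu_k(\rho|F)$ is the dimension of the subspace of this projection that vanishes on all groups not containing $k$. Consider the IVAs in the retained groups that are assigned to $j$ and requested by $k$. Their projected decoding vectors lie in that subspace and are linearly independent. Summing over $k$ gives \eqref{hyp} with $\epsilon=0$ and weights $m_{j,B}$. By Lemma \ref{scale},
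\begin{equation}
\label{sender}
\dim X_j\ge\sum_B\gamma_0(m_{j,B}).
\end{equation}

On $[0,1]$ we have $H_0(z)=r(r-1)z/(r-z)$. Inverting gives $\gamma_0(m)=m/r+\xi(m\bmod r)$, where
\[
\xi(c)=\frac{rc}{r^2-r+c}-\frac cr=\frac{c(r-c)}{r(r^2-r+c)} .
\]
The function $\xi$ is concave on $[0,r]$ and vanishes at both ends. Hence $\xi(c)+\xi(c')$ is at least $\xi(c+c')$ when $c+c'\le r$, and at least $\xi(c+c'-r)$ otherwise. So $\gamma_0$ is subadditive. Summing \eqref{sender} over $j$ gives $\ell\ge\sum_B\gamma_0(m_B)$, and \eqref{Lstar} completes the proof.
\end{IEEEproof}

\begin{corollary}
\label{exact}
For every $K$ and $\beta$, every task-based unchunked linear scheme for $C_{K,r}$ has $L\ge\alpha(r,\beta)L^*$. In particular, for $Q=K$ and fixed $r$, the least value of $L/L^*$ among such schemes equals $\frac{r^3+r}{r^3+1}$ for infinitely many $K$, and tends to this value as $K\to\infty$.
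\end{corollary}
\begin{IEEEproof}
Here $m_B=\beta(r+1)$, so $b_B=b$ for all $B$. Apply Theorems \ref{taskconv} and \ref{ach}.
\end{IEEEproof}

\section{Extension to Joint Decoding}
\label{joint}
We now let a server combine the transmissions of several senders to decode one IVA. In general embedded index coding, this can shorten a code quadratically \cite{Haviv}. On the complete matrix, the possible improvement is small.

\begin{theorem}
\label{genconv}
For any $(K,N,r)$-binary computing matrix and any $\beta$, every unchunked linear scheme satisfies
\[
L\ge\frac1{QN}\sum_B\gamma_1(m_B).
\]
In particular, $L=L^*$ is possible only if $r$ divides every $m_B$. For $C_{K,r}$ with $Q=K$,
\[
\frac L{L^*}\ge\frac r{r+1}(1+c_r)>\frac{r^3+r}{r^3+1}-\frac1{r^5},
\]
where $c_r=\frac12\big(\sqrt{r^4+4r+4}-r^2\big)$.
\end{theorem}
\begin{IEEEproof}
Let $X=\sum_jX_j$ and $E=\{B:m_B>0\}$. For $F\subseteq E$, let a superscript $F$ denote projection onto the IVAs with group in $F$, and put $\rho(F)=\dim X^F$.

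The vectors of $X^F$ that vanish on all groups not containing $k$ form a space of dimension $\mu_k(\rho|F)$. This space contains $X_k^F$. It also contains the projected decoding vectors of the $n_k$ IVAs that have requester $k$ and group in $F$. On these $n_k$ coordinates, the decoding vectors are the distinct unit vectors, while $X_k^F$ vanishes. Therefore
\[
\mu_k(\rho|F)\ge n_k+\dim X_k^F .
\]
Since $\sum_k\dim X_k^F\ge\rho(F)$, summing over $k$ gives \eqref{hyp} with $\epsilon=1$. Lemma \ref{scale} proves the first claim. The second follows from \eqref{Lstar}, because $\gamma_1(m)\ge m/r$ with equality only when $r$ divides $m$.

For the last claim, $\gamma_1(r+1)=1+\gamma_1(1)$. On $[0,1]$, the equation $H_1(c)=1$ is equivalent to $f(c)=0$, where $f(c)=c^2+r^2c-(r+1)$. Hence $\gamma_1(1)=c_r$. Put $n=r^2-r+1$, so that $\frac r{r+1}(1+\frac rn)=\frac{r^3+r}{r^3+1}$. We have $f(r/n)=(r-1)/n^2$ and $f'\ge r^2$ on $[0,1]$. Thus
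\[
\frac r{r+1}\Big(\frac rn-c_r\Big)\le\frac{r-1}{r(r+1)n^2}<\frac1{r^5},
\]
using $(r+1)n>r^3$ and $n>r(r-1)$.
\end{IEEEproof}

For Example \ref{ex}, the theorem gives $\ell\ge4(\sqrt7-1)>6$. So seven transmissions are optimal there among all unchunked linear schemes. We next show that for $r\ge3$, the task-based condition cannot be removed from Corollary \ref{exact}.

\begin{theorem}
\label{jointach}
Fix $r\ge3$, let $Q=K$, and put
\[
g_r=r-1+\frac{r(r^2+r-3)}{(r^2-2)(r^2+r-1)} .
\]
The matrix $C_{K,r}$ has an unchunked XOR scheme with
\[
\frac L{L^*}\le\frac r{r+1}\Big(1+\frac1{g_r}\Big)+O(1/K).
\]
For large $K$, this is strictly less than $\frac{r^3+r}{r^3+1}$.
\end{theorem}
\begin{IEEEproof}
We construct a round that delivers $g_r$ leftovers per transmission. Take a set $U$ of $s=r^2-1$ servers and two further servers $j_1,j_2$. Let $E=E_0\cup E_1$, where
\[
E_0=\tbinom U{r+1},\qquad E_1=\big\{A\cup j_i:A\in\tbinom Ur,\ i=1,2\big\}.
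\]
Let $Y\subseteq\F_2^E$ be spanned by all $y_R$, and let $Y_k$ be spanned by those with $k\in R$. Let $Z$ be the space of tuples $(z_k)$ with $z_k\in Y_k$ and $\sum_kz_k=0$.

\textit{Dimensions.} Fix $x\in U$. We have $y_R=0$ if $R$ contains both $j_1$ and $j_2$. The other $y_R$ with $x\notin R$ are independent, as the coordinates $R\cup x$ show. By \eqref{dd} they form a basis of $Y$, and for $k\ne x$, those with $k\in R$ form a basis of $Y_k$. With $\eta=\binom{s-1}{r-1}$, this gives
\begin{align*}
\dim Y&=\tbinom{s-1}r+2\eta=\eta\,\tfrac{s+r}r,\qquad \dim Y_{j_i}=\eta,\\
\dim Y_k&=\tbinom{s-2}{r-1}+2\tbinom{s-2}{r-2}=\eta\,\tfrac{s+r-2}{s-1}\quad(k\in U).
\end{align*}
Since $\dim Z=\sum_k\dim Y_k-\dim Y$, we find
\begin{align*}
\dim Z&=(r-1)\dim Y+\eta\,\tfrac{s+r-2}{s-1}=g_r\dim Y,\\
|E|&=(r-1)\dim Y+\eta\,\tfrac{2(r-1)}r .
\end{align*}
For $r\ge3$ we have $\frac{s+r-2}{s-1}\le\frac97<\frac43\le\frac{2(r-1)}r$, so $\dim Z\le|E|$.

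\textit{Choice of requesters.} To each $B\in E$, attach the linear forms $z\mapsto z_k(B)$ on $Z$, for $k\in B$. Let $\sigma(F)$ be the rank of the forms attached to the members of $F$. By the defect form of Rado's theorem \cite[Sec.~11.2]{Oxley}, the largest number of independent forms that can be chosen, with at most one for each $B$, is
\[
\min_{F\subseteq E}\big(\sigma(F)+|E\setminus F|\big).
\]
We claim that this is $\dim Z$. The expression is submodular in $F$, so the union of all minimizers is a minimizer. This union is invariant under permuting $U$ and exchanging $j_1,j_2$. It therefore suffices to check $F=\emptyset,E_0,E_1,E$.

The value at $\emptyset$ is $|E|\ge\dim Z$. For each $R\in\binom{U\setminus x}r$, the space $Z$ contains an $(r-1)$-dimensional space of tuples, in which $z_k=y_R$ for an even number of $k\in R$ and all other $z_k$ are zero. These $y_R$ remain independent on $E_0$. So $\sigma(E_0)\ge(r-1)\binom{s-1}r=|E_0|$, and the value at $E_0$ is also at least $|E|$.

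Finally, for $B\in E_0$, every $y\in Y$ sums to zero over the $(r+1)$-subsets of $B\cup j_1$, because each $y_R$ does. Hence $y$ is determined by its values on $E_1$. Also $z_k(B)=0$ whenever $k\notin B$. So $\sigma(E_1)=\sigma(E)=\dim Z$, and the claim follows.

We obtain $E'\subseteq E$ with $|E'|=\dim Z$, and servers $d(B)\in B$ for $B\in E'$, such that
\begin{equation}
\label{bij}
z\longmapsto\big(z_{d(B)}(B)\big)_{B\in E'}
\end{equation}
is a bijection from $Z$ to $\F_2^{E'}$. For $B\in E'$, apply Lemma \ref{first} with $D(B)=\{d(B)\}$, and call the leftover $w_B$. Put $w_B=0$ for $B\in E\setminus E'$.

\textit{Transmissions.} Let $Y_k'$ consist of the $y\in Y_k$ that vanish at every $B\in E'$ with $d(B)=k$. Server $k$ can compute $y\cdot w$ for all $y\in Y_k'$. Given $y\in Y$, write $y=\sum_ky^{(k)}$ with $y^{(k)}\in Y_k$. By \eqref{bij}, some $z\in Z$ satisfies $z_{d(B)}(B)=y^{(d(B))}(B)$ for all $B\in E'$. Then $y=\sum_k(y^{(k)}-z_k)$, and $y^{(k)}-z_k\in Y_k'$. So the spaces $Y_k'$ span $Y$. Choose a basis of $Y$ from their union and transmit the corresponding XORs. After these $\dim Y$ transmissions, all servers know $y\cdot w$ for every $y\in Y$.

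\textit{Decoding.} Let $B\in E'$ and $k=d(B)$. Take the $z$ that \eqref{bij} maps to the unit vector at $B$. Then $z_k\cdot w$ is the XOR of $w_B$ and of leftovers that $k$ has computed, so $k$ recovers $w_B$.

The round delivers $|E'|=g_r\dim Y$ leftovers. Applying Lemma \ref{design} to $E'$, as in Theorem \ref{ach}, gives the stated load. The last assertion amounts to $g_r>r-1+\frac1r$, which holds because
\[
r^2(r^2+r-3)-(r^2-2)(r^2+r-1)=2r-2>0 .
\]
\end{IEEEproof}

Table \ref{tab} compares these bounds with the scheme of \cite{AK}.

\begin{table}[ht]
\centering
\caption{$L/L^*$ for unchunked linear schemes on $C_{K,r}$, with $Q=K\to\infty$, rounded to four decimals}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & Scheme & Task-based & Scheme of & Lower bound of\\
 & of \cite{AK} & optimum & Theorem \ref{jointach} & Theorem \ref{genconv}\\
\hline
2 & 1.3333 & 1.1111 & -- & 1.0972\\
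\hline
3 & 1.5000 & 1.0714 & 1.0691 & 1.0683\\
\hline
4 & 1.6000 & 1.0462 & 1.0457 & 1.0453\\
\hline
5 & 1.6667 & 1.0317 & 1.0316 & 1.0314\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Cutting every IVA into $\tau$ equal chunks and coding the chunks linearly amounts to replacing $\beta$ by $\tau\beta$. Our bounds therefore cover partial chunking too. By Theorem \ref{genconv} and Lemma \ref{first}, such a scheme on $C_{K,r}$ can attain $L^*$ if and only if $r$ divides $\tau\beta$. For $Q=K$, the $r$ chunks used in \cite{LMYA} are thus the fewest with which a linear scheme attains $L^*$ on this matrix.
\end{remark}

\section{Conclusion}
On the complete computing matrix with $Q=K$ and many servers, the best task-based linear shuffle of whole IVAs costs a factor $\frac{r^3+r}{r^3+1}$ over the optimal load, in place of the factor $\frac{2r}{r+1}$ of \cite{AK}. The scheme uses the matroids that attain equality in our rank inequality. For linear schemes with joint decoding, we have determined the factor only to within $r^{-5}$, and its exact value is open. The exact task-based load also remains open when $\beta\bmod r$ is nonzero and does not divide $r(r-1)$. Finally, our best schemes rely on an existence theorem for designs, and explicit versions for moderate $K$ would be useful.

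\end{document}
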